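# When Does the Unbiased Classifier Exist? Loss Correction in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard remedy for label noise replaces the loss by an unbiased estimate of its clean value. For cross-entropy, the resulting empirical risk may have no minimizer. We determine when it has one, and what training returns otherwise, for a Gaussian mixture whose dimension $p$ is proportional to the sample size $n$. Existence has a sharp threshold. If the Bayes error $\mathcal E$ is small, clean labels require $n/p$ of order $1/\mathcal E$, whereas any fixed amount of exactly corrected noise requires order $1/\mathcal E^2$. With fewer samples, gradient descent escapes at linear speed along a direction whose accuracy we compute. At large signal strength $r$, exact correction is a critical case: under-correction leaves a constant error, over-correction comes within a constant factor of the Bayes error, and exact correction gives $r^{-2+o(1)}$. The exponent $2$ persists for any number of classes, unequal covariances and non-Gaussian features.

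## 1 Introduction

An unbiased estimate of the risk can be a poor objective when the dimension is comparable to the sample size. El Firdoussi & Seddik (2024) showed this for the noise correction of Natarajan et al. (2013). They embedded it in a two-parameter family, the *Labels-Perturbed Classifier (LPC)*, and analyzed that family for the squared loss. There, exact correction preserves the mean of the decision function and inflates its variance. They also ran gradient descent on the cross-entropy version and left its analysis open.

For cross-entropy, a more basic question comes first. The correction subtracts a multiple of the loss at the opposite label, so each corrected term can tend to $-\infty$. *Does the unbiased classifier exist at all, and if it does not, what is being trained?*

We answer both parts for the LPC family. Under the synthetic noise rates and signal strength used by El Firdoussi and Seddik, existence requires more than $900$ samples per dimension. Below the required sample size, the direction of gradient descent converges to an $\ell_1$ analogue of LPC. Under exact correction its error decays only polynomially in the signal strength, although the first gradient step has an exponentially small error. This happens for every fixed ratio $p/n>0$ and every fixed positive noise level.

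Section 2 reviews earlier work, and Section 3 gives the model and tools. Section 4 states the results, Section 5 evaluates them on an example, and Section 6 lists open questions. The proofs are in the Appendix.

## 2 Related work

*Loss correction:* Natarajan et al. (2013) analyzed unbiased losses over bounded function classes, and Patrini et al. (2017) developed the multi-class version, called backward correction. Kiryo et al. (2017) observed that an unbiased empirical risk can become negative, and unbounded below, for flexible models. Feng et al. (2026) examine why correction can fail even with known noise rates.

*Existence thresholds:* For the ordinary logistic loss, existence is governed by linear separability. The threshold was found by Cover (1965) for random labels and by Candès & Sur (2020) for the logistic model. Deng et al. (2022) and Mignacco et al. (2020) treated Gaussian mixtures. Asymptotics for penalized convex losses appear in Mai & Liao (2019) and Loureiro et al. (2021).

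*Implicit bias:* Soudry et al. (2018) and Ji & Telgarsky (2019) describe gradient descent on the nonnegative logistic loss, and Buna et al. (2026) study early stopping on Gaussian mixtures. The limiting velocity of a divergent iteration goes back to Pazy (1971); see Hirai & Sakabe (2024) for unbounded convex objectives.

*Over-correction:* The piecewise linear loss that emerges below is the leaky ReLU loss associated with Bylander (1994). Diakonikolas et al. (2019) already take its leakage slightly above the noise rate to obtain learning guarantees. The unhinged loss (van Rooyen et al., 2015) and negative label smoothing (Wei et al., 2022) are related devices.

The closest results are those of El Firdoussi & Seddik (2024) and Deng et al. (2022). Both concern objectives that are bounded below. To our knowledge, the threshold for corrected losses, its quadratic dependence on the Bayes error, and the error laws of Theorems 4.4 and 4.6 are new.

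## 3 Problem setting and Background

### 3.1 Label-perturbed losses

The triples $(x_i,y_i,\tilde y_i)$, $i\le n$, are i.i.d. The clean label is $-1$ or $+1$ with positive probabilities $\pi_1,\pi_2$, and
$$x_i=y_i\mu+z_i,\qquad z_i\sim\mathcal N(0,I_p),\qquad \mathbb P(\tilde y_i\ne y_i\mid y_i=\pm1)=\varepsilon_\pm ,$$
with $z_i$ independent of both labels. Put $r=\|\mu\|$, $X=[x_1,\dots,x_n]$ and $s_\pm=\max(\pm s,0)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. A vector $w\neq0$ has clean test error $\mathcal E(w)=\bar\Phi(\mu^\top w/\|w\|)$. The best value is $\bar\Phi(r)$, which is the Bayes error for balanced classes and of the same order otherwise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Let $\ell$ be a continuous margin loss with $\sup_s|\ell(s)-s_-|<\infty$, such as the logistic or hinge loss. For parameters $\rho_\pm$, put $\beta=(1-\rho_+-\rho_-)^{-1}$. With a convenient factor $2$, the label-perturbed risk is
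$$\mathcal L_\rho(w)=\frac{2\beta}n\sum_{i=1}^n\Big[(1-\rho_{-\tilde y_i})\,\ell(\tilde y_iw^\top x_i)-\rho_{\tilde y_i}\,\ell(-\tilde y_iw^\top x_i)\Big].$$
The *unbiased* choice is $\rho_\pm=\varepsilon_\pm$. Define
$$\lambda_\pm=1+2\beta\rho_\pm,\qquad \hat y_i=\lambda_{\tilde y_i}\tilde y_i,\qquad c_i=y_i\hat y_i,\qquad u_i=y_ix_i .$$
The vectors $u_i\sim\mathcal N(\mu,I_p)$ are independent of the scalars $c_i$, and
$$\mathcal L_\rho(w)=\frac1n\sum_i\big[(1+c_i)\ell(w^\top u_i)+(1-c_i)\ell(-w^\top u_i)\big].$$
For the logistic loss, the summand has derivative $\tanh(s/2)-c_i$ at $s=w^\top u_i$, so $\mathcal L_\rho$ is convex. In all cases, $\mathcal L_\rho$ is within a constant independent of $n$ of
$$F(w)=\frac1n\|X^\top w\|_1-\frac1n\hat y^\top X^\top w=\max_{|R_i-c_i|\le1}\ -\frac1n\sum_iR_i\,w^\top u_i .\tag{1}$$

**Definition 3.1 (Limit classifier).** Let $v=\arg\min_w\{F(w)+\frac12\|w\|^2\}$.

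Replacing $\|X^\top w\|_1$ by a multiple of $\|X^\top w\|_2^2$ gives the ridge LPC, up to scale.

### 3.2 Background

The first lemma explains the role of $v$. It is a quantitative form of Pazy's velocity principle.

**Lemma 3.2 (What training returns).** Let $F$ be the support function of a compact convex set $\mathcal Z$, let $|\mathcal L-F|\le K$, and let $v$ minimize $F+\frac12\|\cdot\|^2$.

1. $\inf\mathcal L=-\infty$ if and only if $v\ne0$.
2. For $\gamma>0$, every minimizer $w_\gamma$ of $\mathcal L+\gamma\|\cdot\|^2$ satisfies $\|2\gamma w_\gamma-v\|^2\le8K\gamma$.
3. If $\mathcal L$ is convex, (sub)gradient descent with any step size $\alpha>0$ satisfies
$$\|w_j-j\alpha v\|^2\le\|w_0\|^2+j\big(4\alpha K+\alpha^2\operatorname{diam}(\mathcal Z)^2\big).$$

For (1), $\operatorname{diam}(\mathcal Z)\le2\|X\|/\sqrt n$, which is bounded w.h.p. when $p/n$ is bounded. The convergence $w_j/(j\alpha)\to v$ is then uniform in the dimension for bounded initializations.

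**Lemma 3.3 (Gaussian min-max theorem; Thrampoulidis et al., 2015).** Let $A\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $h\in\mathbb R^p$ have independent standard normal entries. For compact sets $S,S'$ and continuous $\Psi$, put
$$M=\min_{w\in S}\max_{R\in S'}\{R^\top Aw+\Psi(w,R)\},$$
$$M'=\min_{w\in S}\max_{R\in S'}\{\|w\|g^\top R+\|R\|h^\top w+\Psi(w,R)\}.$$
Then $\mathbb P(M<t)\le2\mathbb P(M'\le t)$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(M>t)\le2\mathbb P(M'\ge t)$.

## 4 Main Results

### 4.1 Existence threshold and limiting accuracy

**Assumption 4.1.** As $n\to\infty$, $p/n\to\eta\in(0,\infty)$. The parameters $r>0$, $\pi_a$, $\varepsilon_\pm$ and $\rho_\pm$ are fixed, with
$$0<\varepsilon_++\varepsilon_-<1,\qquad\rho_++\rho_-<1,\qquad\max(\rho_+,\rho_-)>0.$$

Let $c$ have the law of $c_i$, and let $Z\sim\mathcal N(0,1)$ be independent of it. Set
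$$\Delta=\mathbb Ec-1=2\beta\big[\pi_1(\rho_--\varepsilon_-)+\pi_2(\rho_+-\varepsilon_+)\big],\qquad\sigma^2=\mathbb E(c-1)^2.$$
We call $\Delta<0$ *under-correction* and $\Delta>0$ *over-correction*. The unbiased choice has $\Delta=0$ and
$$\sigma^2=4\beta^2[\pi_1\varepsilon_-(1-\varepsilon_-)+\pi_2\varepsilon_+(1-\varepsilon_+)].$$

Let $R_{m,\tau}$ be the point of $[c-1,c+1]$ nearest to $-(m+Z)/\tau$. Put $N_{m,\tau}=-\mathbb E[(m+Z)R_{m,\tau}]$ and
$$\eta^*=\inf_{|m|<r}\ \sup_{\tau>0}\frac{(N_{m,\tau})_+^2}{(1-m^2/r^2)\,\mathbb ER_{m,\tau}^2},$$
$$\Gamma(m)=\sup_{\tau>0}\Big\{N_{m,\tau}-\sqrt{\eta(1-m^2/r^2)\,\mathbb ER_{m,\tau}^2}\Big\}.$$

**Theorem 4.2 (Phase transition).** Suppose that Assumption 4.1 holds.

1. If $\eta<\eta^*$, then w.h.p. $\mathcal L_\rho$ is coercive and has a minimizer.
2. If $\eta>\eta^*$, then w.h.p. $\inf\mathcal L_\rho=-\infty$. The function $\Gamma$ has a unique minimizer $m_*$ in $(-r,r)$ and, in probability,
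$$\|v\|\to-\Gamma(m_*)>0,\qquad\mathcal E(v)\to\mathcal E_*:=\bar\Phi(m_*).$$
Moreover, for some $\tau>0$, the variable $R=R_{m_*,\tau}$ satisfies
$$\tau\,\mathbb ER=\eta m_*/r^2,\qquad\tau^2\,\mathbb ER^2=\eta(1-m_*^2/r^2).\tag{2}$$

Existence is invariant under invertible linear maps of the features. The same threshold therefore holds for any common covariance $C\succ0$, with $r^2=\mu^\top C^{-1}\mu$.

With clean labels and no correction, the logistic minimizer exists below the separability threshold (Deng et al., 2022)
$$\eta_{\rm sep}=\min_{|m|<r}\frac{\mathbb E(m+Z)_-^2}{1-m^2/r^2}.$$

**Proposition 4.3 (Correction squares the threshold).** Under Assumption 4.1 with $\Delta=0$, we have $0<\eta^*<\eta_{\rm sep}$. As $r\to\infty$,
$$\boxed{\ \eta_{\rm sep}\sim e\,\bar\Phi(r),\qquad\eta^*\sim\frac{4e}{\sigma^2}\,\bar\Phi(r)^2.\ }$$

### 4.2 Exact correction is critical

**Theorem 4.4 (Three error laws).** Under Assumption 4.1, fix all parameters except $r$.

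1. If $\Delta<0$, then $\mathcal E_*$ is bounded below by a positive constant independent of $r$ whenever $\eta>\eta^*$. For the logistic loss, such a bound also holds w.h.p. for every minimizer of $\mathcal L_\rho$, if there is one.
2. If $\Delta=0$, let $c_0$ be the smallest atom of $c$, let $q_0=\mathbb P(c=c_0)$, and put $\kappa=\sqrt\eta\,(1-c_0)/\sigma$. Then $\eta>\eta^*$ for large $r$ and, as $r\to\infty$,
$$\boxed{\ \mathcal E_*\sim\frac{4\eta\log r}{q_0\,r^2}\exp\Big(-2\kappa\sqrt{\log r}-\frac{\kappa^2}2\Big)=r^{-2+o(1)}.\ }$$
3. If $\Delta>0$, then $\eta^*=0$ for large $r$ and, as $r\to\infty$,
$$\mathcal E_*\sim\exp\Big(\frac{\eta\sigma^2}{2\Delta^2}\Big)\,\bar\Phi(r).$$

The mechanism is as follows. A point classified correctly with a large margin pulls $w$ along $(c_i-1)u_i$, whose mean is $\Delta\mu$. Under exact correction such points contribute only noise, and their contribution does not fade. Training accumulates this noise until enough points reach the decision boundary to supply signal again.

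For comparison, the first logistic gradient step from zero is proportional to $w=\frac1n\sum_ic_iu_i$. When $\Delta=0$, we have $\mu^\top w\to r^2$ and $\|w\|^2\to r^2+\eta(1+\sigma^2)$. Its error is thus asymptotic to $e^{\eta(1+\sigma^2)/2}\bar\Phi(r)$. Continued training turns this exponentially small error into a polynomial one.

We can also optimize over $\rho$. Put $E_\pm=\mathbb E[y\mid\tilde y=\pm1]$ and $\chi=\mathbb E\big[\mathbb E[y\mid\tilde y]^2\big]$.

**Proposition 4.5 (Best perturbation).** Under Assumption 4.1, whenever $\eta>\eta^*$,
$$m_*<\frac{r^2}{\sqrt{r^2+\eta/\chi}}.$$
The bound is approached as $\rho_++\rho_-\uparrow1$ along the line
$$\rho_+-\rho_-=\frac{E_++E_-}{E_+-E_-}=\frac{\pi_2^2\varepsilon_+(1-\varepsilon_+)-\pi_1^2\varepsilon_-(1-\varepsilon_-)}{\pi_1\pi_2(1-\varepsilon_+-\varepsilon_-)}.$$

This is the line that El Firdoussi and Seddik found for the squared loss, where moving along it only rescales the classifier. For cross-entropy the position on the line matters, and the best limiting accuracy is approached but not attained.

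### 4.3 Many classes and general data

Let $y\in\{1,\dots,k\}$ have fixed positive class probabilities, and let $x=r\mu_y+C_y^{1/2}z$. Assume the following.

- The entries of $z$ are i.i.d., independent of the labels, from a fixed law with mean $0$, variance $1$ and finite fourth moment.
- The eigenvalues of all $C_a$ lie in a fixed compact subset of $(0,\infty)$.
- The $\mu_a$ have a fixed Gram matrix and are linearly separable: some $W_0\in\mathbb R^{p\times k}$ satisfies $\mu_a^\top W_0(e_a-e_b)\ge1$ for all $a\ne b$.
- The fixed matrix $T_{ba}=\mathbb P(\tilde y=b\mid y=a)$ is invertible. With $\hat y=T^{-1}e_{\tilde y}$ and $\xi=\hat y-e_y$, we have $\mathbb E(\xi_a-\xi_b)^2>0$ for all $a\ne b$.

The last inequality holds if $T$ has positive entries, and for any nonzero noise in the binary model of Section 3. The backward-corrected cross-entropy of the scores $s=W^\top x$ is $\log\sum_ae^{s_a}-\hat y^\top s$. Its empirical mean is convex and within $\log k$ of
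$$F(W)=\frac1n\sum_i\Big[\max_a(W^\top x_i)_a-\hat y_i^\top W^\top x_i\Big].$$
By Lemma 3.2, gradient descent has limiting velocity $V=\arg\min\{F+\frac12\|\cdot\|_F^2\}$.

**Theorem 4.6 (Universal inverse-square law).** Let $p/n\to\eta\in(0,\infty)$. There are constants $C,r_0$ such that, for each fixed $r\ge r_0$, the following holds w.h.p. The corrected risk is unbounded below, and the test error of $x\mapsto\arg\max_a(V^\top x)_a$ satisfies
$$r^{-2}e^{-C\sqrt{\log r}}\le\mathcal E(V)\le r^{-2}e^{C\sqrt{\log r}}.$$

In contrast, the separator $W_0$, taken in the span of the means, has error $O(r^{-4})$ by Markov's inequality. For Gaussian features its error is $e^{-\Omega(r^2)}$.

## 5 A numerical example

El Firdoussi and Seddik use $r=2$, $\varepsilon_+=0.4$ and $\varepsilon_-=0.3$ in several synthetic experiments. The unbiased choice gives $\lambda_+=11/3$ and $\lambda_-=3$, so $|R_{m,\tau}|\ge2$. Inequality (4) below gives $N_{m,\tau}\le2\mathbb E(m+Z)_-$. Taking $m=1.8$,
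$$\eta^*\le\frac{\big(\mathbb E(1.8+Z)_-\big)^2}{0.19}\le\frac{0.0143^2}{0.19}<\frac1{900}.$$
Evaluating the clean threshold gives $\eta_{\rm sep}\approx0.048$, or about $21$ samples per dimension. Their synthetic cross-entropy experiment has $\eta=1$. Even the ratio $\eta=0.01$, their low-dimensional reference for the squared loss, lies well inside the divergent phase.

## 6 Conclusion & future directions

The unbiased cross-entropy classifier exists only below a sharp ratio $p/n$, which is very small for well-separated classes. Above that ratio, training has a well-defined limit direction. Its error is polynomial in the signal strength under exact correction, and in the binary Gaussian model any fixed over-correction restores the Bayes rate.

The error laws concern long training or a vanishing penalty, with $r\to\infty$ taken after $n\to\infty$. Sharp constants are proved only for the binary Gaussian model. We leave open the behavior at $\eta=\eta^*$, the exact multi-class threshold, and gradient descent on the nonconvex corrected hinge loss.

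## References

- Bai, Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Buna, Liu, Rebeschini (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- Bylander (1994). Learning linear threshold functions in the presence of classification noise. *COLT*.
- Candès, Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- Deng, Kammoun, Thrampoulidis (2022). A model of double descent for high-dimensional binary linear classification. *Inf. Inference*.
- Diakonikolas, Gouleakis, Tzamos (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
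- El Firdoussi, Seddik (2024). High-dimensional learning with noisy labels. arXiv:2405.14088.
- Feng et al. (2026). Deconstructing the failure of ideal noise correction: a three-pillar diagnosis. arXiv:2603.12997.
- Hirai, Sakabe (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*.
- Ji, Telgarsky (2019). The implicit bias of gradient descent on nonseparable data. *COLT*.
- Kiryo, Niu, du Plessis, Sugiyama (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.
- Loureiro et al. (2021). Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. *NeurIPS*.
- Mai, Liao (2019). High dimensional classification via regularized and unregularized empirical risk minimization. arXiv:1905.13742.
- Mignacco, Krzakala, Lu, Urbani, Zdeborová (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*.
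- Natarajan, Dhillon, Ravikumar, Tewari (2013). Learning with noisy labels. *NeurIPS*.
- Patrini, Rozza, Menon, Nock, Qu (2017). Making deep neural networks robust to label noise: a loss correction approach. *CVPR*.
- Pazy (1971). Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- van Rooyen, Menon, Williamson (2015). Learning with symmetric label noise: the importance of being unhinged. *NeurIPS*.
- Wei et al. (2022). To smooth or not? When label smoothing meets noisy labels. *ICML*.

# Appendix

Appendix A proves Lemma 3.2 and studies a scalar problem. Appendix B proves Theorem 4.2. Appendix C treats large signal strength, Appendix D optimizes $\rho$, and Appendix E proves Theorem 4.6.

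## A Useful lemmas

**Proof of Lemma 3.2.** Optimality gives $-v\in\partial F(v)$. Hence $-v\in\mathcal Z$, $F(v)=-\|v\|^2$, and $F(w)\ge-v^\top w$ for all $w$. This proves part 1.

By homogeneity, $2\gamma w_\gamma$ minimizes $F+\frac12\|\cdot\|^2$ up to an error $4K\gamma$. Strong convexity gives part 2.

For part 3, let $g_j\in\partial\mathcal L(w_j)$. For every $u$,
$$g_j^\top u\le\lim_{t\to\infty}\frac{\mathcal L(w_j+tu)-\mathcal L(w_j)}t=F(u).$$
So $g_j\in\mathcal Z$ and $(g_j+v)^\top v\le0$. Also,
$$g_j^\top w_j\ge\mathcal L(w_j)-\mathcal L(0)\ge-v^\top w_j-2K.$$
Thus $\delta_j=w_j-j\alpha v$ satisfies $(g_j+v)^\top\delta_j\ge-2K$. Expand $\|\delta_{j+1}\|^2=\|\delta_j-\alpha(g_j+v)\|^2$ and sum over $j$. ∎

Let $\mathcal R$ be the set of variables $R=R(Z,c)$ with $|R-c|\le1$. Put
$$B_0=\|(|c|-1)_+\|_2,\qquad B_1=1+\max|c|.$$
Assumption 4.1 gives $B_0>0$ and $\operatorname{Var}(c)>0$. Every $R\in\mathcal R$ satisfies $B_0\le\|R\|_2\le B_1$. For $d\ge0$, define
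$$G(a,s,d)=\max_{R\in\mathcal R}\{-\mathbb E[R(a+sZ)]-d\|R\|_2\},\qquad D(m)=\sup_{R\in\mathcal R}\frac{-\mathbb E[R(m+Z)]}{\|R\|_2}.$$
The maximum exists by concavity and weak compactness. The function $D$ is $1$-Lipschitz, and $G(m,1,d)$ has the sign of $D(m)-d$.

**Lemma A.1.** For $d>0$, the maximizer $R$ in $G(m,1,d)$ is unique and equals $R_{m,\tau}$ with $\tau=d/\|R\|_2$. Moreover, $G(\cdot,1,\cdot)$ is differentiable there, with $\partial_mG=-\mathbb ER$ and $\partial_dG=-\|R\|_2$.

*Proof.* The first-order condition is $\mathbb E[(m+Z+\tau R)(R'-R)]\ge0$ for all $R'\in\mathcal R$. It says that $R$ is the projection of $-(m+Z)/\tau$ onto $\mathcal R$, which is $R_{m,\tau}$.

Two maximizers give equality in the triangle inequality, so they are proportional. Both equal $c-1$ for large $Z$ and $c+1$ for large $-Z$, so they coincide.

Since $\tau\in[d/B_1,d/B_0]$, the maximum can locally be restricted to an $L^2$-compact family of variables $R_{m',\tau'}$. Danskin's theorem gives the derivatives. ∎

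Applying the lemma with $d=D(m)$ when this is positive, and with $d=\sqrt{\eta(1-m^2/r^2)}$, gives
$$\eta^*=\inf_{|m|<r}\frac{D(m)_+^2}{1-m^2/r^2},\qquad\Gamma(m)=G\Big(m,1,\sqrt{\eta(1-m^2/r^2)}\Big).\tag{3}$$
The second formula extends $\Gamma$ continuously to $[-r,r]$. On the half-plane $b\ge0$, put
$$f(a,b)=G\big(ra,\sqrt{a^2+b^2},\sqrt\eta\,b\big).$$

**Lemma A.2.** If $\eta<\eta^*$, then $\min_{[-r,r]}\Gamma>0$. If $\eta>\eta^*$, then $\Gamma$ has a unique minimizer $m_*$, which is interior, has $\Gamma(m_*)<0$ and satisfies (2). In that case, the unique minimizer of $f(a,b)+\frac12(a^2+b^2)$ is
$$(a_*,b_*)=-\Gamma(m_*)\Big(m_*/r,\ \sqrt{1-m_*^2/r^2}\Big).$$

*Proof.* If $\eta<\eta^*$, then (3) gives $\Gamma>0$ on $(-r,r)$. If $D\le0$ at an endpoint, the Lipschitz property would force $\eta^*=0$. So $\Gamma$ is also positive at the endpoints.

If $\eta>\eta^*$, then (3) gives $\min\Gamma<0$. The function $G$ is jointly convex and even in $s$, hence nondecreasing in $s\ge0$. Therefore $f$ is convex. It is also positively homogeneous, and equals $\Gamma(ra)$ on the unit half-circle. The strongly convex function $f+\frac12(a^2+b^2)$ has a unique minimizer. Polar coordinates give the formula for $(a_*,b_*)$ and the uniqueness of $m_*$.

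Finally, $G$ is Lipschitz in $m$ and decreases in $d$ at rate at least $B_0$. Since $\sqrt{1-m^2/r^2}$ has infinite slope at $\pm r$, the minimizer is interior. By Lemma A.1, the conditions $\Gamma'(m_*)=0$ and $\tau\|R\|_2=d$ are exactly (2). ∎

## B Analysis of the limit classifier

**Proof of Theorem 4.2.** Condition on the $c_i$. Apply Lemma 3.3 to (1), where the matrix $A$ with rows $(u_i-\mu)^\top$ is standard Gaussian. By sign symmetry, the auxiliary version of $F(w)$ is $G_n(\mu^\top w,\|w\|,h^\top w/\sqrt n)$, where
$$G_n(a,s,d)=\max_{|R_i-c_i|\le1}\Big\{-\frac1n\sum_iR_i(a+sg_i)-d\frac{\|R\|}{\sqrt n}\Big\}.$$
W.h.p., every feasible $R$ has $\|R\|/\sqrt n\in I:=[B_0/2,B_1]$. For $x\in I$, we have $x=\min_{t\in I}(t+x^2/t)/2$. Hence, for $d\ge0$,
$$G_n(a,s,d)=\max_{t\in I}\Big\{-\frac{dt}2+\frac1n\sum_i\max_{|R_i-c_i|\le1}\Big[-R_i(a+sg_i)-\frac{dR_i^2}{2t}\Big]\Big\}.$$
The same identity holds for $G$, with an expectation in place of the average. The uniform law of large numbers gives $G_n\to G$ in probability, uniformly on compact subsets of $\{d\ge0\}$.

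For a vector $w$, let $a(w)=\mu^\top w/r$, and let $b(w)$ be the norm of its component orthogonal to $\mu$. Given $(a,b)$, the largest value of $h^\top w/\sqrt n$ is $\sqrt\eta\,b+o_{\mathbb P}(1)$, uniformly on compact sets. The function $G_n$ is nonincreasing and $B_1$-Lipschitz in $d\in\mathbb R$.

Consequently, for compact $\mathcal K$ and $q\in\{0,1\}$, the auxiliary value of
$$\min\Big\{F(w)+\frac q2\|w\|^2:\ (a(w),b(w))\in\mathcal K\Big\}$$
converges in probability to $\min_{\mathcal K}\{f+\frac q2(a^2+b^2)\}$.

*Case $\eta<\eta^*$.* Take $q=0$ and let $\mathcal K$ be the unit half-circle. The first inequality of Lemma 3.3 gives $F(w)\ge\frac12(\min\Gamma)\|w\|$ for all $w$, w.h.p. Thus $\mathcal L_\rho$ is coercive.

*Case $\eta>\eta^*$.* Since $-v\in\mathcal Z$, we have $\|v\|\le B_1\|X\|/\sqrt n$, which is bounded w.h.p. Take $q=1$, and let $\mathcal K$ be a half-disc large enough to contain $(a_*,b_*)$ and, w.h.p., $(a(v),b(v))$. The corresponding set of vectors is a ball. The second inequality of Lemma 3.3 therefore bounds the minimum above by $-\Gamma(m_*)^2/2+o_{\mathbb P}(1)$.

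Now remove any open neighborhood of $(a_*,b_*)$ from $\mathcal K$. By Lemma A.2 and the first inequality, the minimum over the rest is larger by a fixed amount w.h.p. Hence $(a(v),b(v))\to(a_*,b_*)$ in probability. This gives both limits, and Lemma 3.2 gives $\inf\mathcal L_\rho=-\infty$. ∎

## C Large signal strength

Put $\Lambda(m)=\mathbb E(m+Z)_-$, a positive decreasing function. As $m\to\infty$,
$$\bar\Phi(m)\sim\frac{\phi(m)}m,\qquad\Lambda(m)\sim\frac{\phi(m)}{m^2},\qquad\mathbb E(m+Z)_-^2\sim\frac{2\phi(m)}{m^3}.$$
Write $R\in\mathcal R$ as $R=c-1+\psi$ with $0\le\psi\le2$. Then
$$-\mathbb E[R(m+Z)]=-\Delta m-\mathbb E[\psi(m+Z)]\le-\Delta m+2\Lambda(m).\tag{4}$$

**Proof of Proposition 4.3.** Taking $\psi=2\cdot\mathbf 1\{m+Z<0\}$ gives
$$D(m)\ge\frac{2\Lambda(m)}{\sqrt{\sigma^2+4\bar\Phi(m)}},\tag{5}$$
so $\eta^*>0$. Let $R=R_{m,\tau}$ attain $D(m)$. Since $\mathbb E[R\mid Z]\ge0$,
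$$-\mathbb E[R(m+Z)]\le\|\mathbb E[R\mid Z]\|_2\,\|(m+Z)_-\|_2<\|R\|_2\,\|(m+Z)_-\|_2.$$
The last inequality is strict because $R=c-1$ for large $Z$. Evaluating at the minimizer that defines $\eta_{\rm sep}$ yields $\eta^*<\eta_{\rm sep}$.

For the same $R$, positivity of $D(m)$ implies $\mathbb E[\psi(m+Z)_+]\le2\Lambda(m)$. Hence $\mathbb E\psi\le2\Lambda(m)+2\bar\Phi(m-1)\to0$ and $\|R\|_2\to\sigma$ as $m\to\infty$. Together with (4) and (5), this gives $D(m)\sim2\Lambda(m)/\sigma$.

Fix $\delta>0$ and put $x=r^2-m^2$. If $M$ is large and $M\le m<r$, then
$$\frac{D(m)^2}{1-m^2/r^2}\ge(1-\delta)\frac{4\phi(r)^2}{\sigma^2r^2}\cdot\frac{e^x}x.$$
For $m\le M$, the left side is bounded away from zero by (5). The minimum of $e^x/x$ is $e$, at $x=1$, and $m=\sqrt{r^2-1}$ gives the matching upper bound.

For $\eta_{\rm sep}$, the same argument gives the expression $2\phi(r)e^{x/2}/(rx)$. Its minimum is $e\phi(r)/r$, at $x=2$. ∎

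**Proof of Theorem 4.4.** Write $m=m_*$. In (2),
$$\tau\le\sqrt\eta/B_0,\qquad\tau\psi=\min\{2\tau,\ (m+Z+\tau(c-1))_-\},\qquad\mathbb ER=\Delta+\mathbb E\psi.\tag{6}$$
The numbers $m$ and $\mathbb ER$ have the same sign. If $m>0$, eliminating $\tau$ from (2) gives
$$m^2=\frac{r^4}{r^2+\eta Q},\qquad Q=\frac{\mathbb ER^2}{(\mathbb ER)^2}.\tag{7}$$

*Under-correction.* If $m>0$, then
$$|\Delta|<\mathbb E\psi\le2\bar\Phi(m-B_1\sqrt\eta/B_0).$$
This bounds $m$ above, independently of $r$.

Now let $w$ minimize the logistic risk, and put $a=\mu^\top w$. Only the case $a>0$ needs an argument. Concavity of $\tanh$ on $[0,\infty)$ and $|\tanh|\le1$ give
$$|\tanh(s/2)-\tanh(a/2)|\le2|s-a|/a\qquad(s\in\mathbb R).$$
Project the stationarity equation $\sum_i(c_i-\tanh(w^\top u_i/2))u_i=0$ onto $\mu^\perp$. With $A_\perp$ the corresponding part of $A$ and $\mathbf c=(c_i)$, we obtain
$$\frac1n\big\|A_\perp^\top(\mathbf c-\tanh(a/2)\mathbf 1)\big\|\le\frac{2\|A\|^2}n\cdot\frac{\|w\|}a.$$
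Uniformly in $|t|\le1$, we have $n^{-2}\|A_\perp^\top(\mathbf c-t\mathbf 1)\|^2\to\eta\,\mathbb E(c-t)^2$ in probability. Also, $\|A\|^2/n\to(1+\sqrt\eta)^2$. Therefore
$$\frac a{\|w\|}\le\frac{2(1+\sqrt\eta)^2}{\sqrt{\eta\operatorname{Var}(c)}}+o_{\mathbb P}(1).$$

*Exact correction.* Proposition 4.3 gives $\eta>\eta^*$ for large $r$. Since $\mathbb ER=\mathbb E\psi>0$, we have $m>0$. By (2) and (6),
$$\frac{\eta m}{r^2}=\mathbb E\big[\Lambda(m+\tau(c-1))-\Lambda(m+\tau(c+1))\big].\tag{8}$$
Because $\tau$ is bounded, this forces $m=O(\sqrt{\log r})$. The second equation in (2) then keeps $\tau$ away from zero. The left side of (8) tends to zero, so $m\to\infty$.

Next, $\mathbb ER^2=\sigma^2+O(\mathbb E\psi)=\sigma^2+O(m/r^2)$. Hence $\tau=\sqrt\eta/\sigma+O(m^2/r^2)$. The first term at the atom $c_0$ dominates (8), which gives
$$q_0\,\frac{\phi(m-\kappa)}{m^2}\sim\frac{\eta m}{r^2}.$$
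Taking logarithms yields $m=\kappa+2\sqrt{\log r}+o(1)$. Substituting both relations into
$$\bar\Phi(m)\sim\frac{\phi(m-\kappa)}m\,e^{-\kappa(m-\kappa)-\kappa^2/2}$$
proves part 2.

*Over-correction.* By (4), $D(r/2)<0$ for large $r$, so $\eta^*=0$. Since $\mathbb ER\ge\Delta$, we have $m>0$ and $Q\le B_1^2/\Delta^2$. Thus $m/r\to1$ by (7), and $\psi\to0$ in $L^2$ by (6). It follows that $Q\to\sigma^2/\Delta^2$ and $r^2-m^2\to\eta\sigma^2/\Delta^2$. The tail asymptotics give part 3. ∎

## D Finding optimal parameters

**Proof of Proposition 4.5.** We may assume $m=m_*>0$. The variable $Z'=yZ$ is independent of $(y,\tilde y)$. The variable $U=yR$ is the projection of $-(ym+Z')/\tau$ onto $[\hat y-1,\hat y+1]$. Given $(Z',\tilde y)$, it is nonincreasing in $y$, so its conditional covariance with $y$ is nonpositive. Hence
$$0<\mathbb ER=\mathbb E[yU]\le\mathbb E\big[\mathbb E[y\mid\tilde y]\,U\big]<\sqrt\chi\,\|R\|_2.$$
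Cauchy–Schwarz is strict here because $U$ is not a function of $\tilde y$. Thus $Q>1/\chi$, and (7) gives the bound.

On the stated line,
$$c=\frac{2\beta}{E_+-E_-}\,y\,\mathbb E[y\mid\tilde y],\qquad E_+>E_-.$$
As $\beta\to\infty$, we have $\Delta\to\infty$. So eventually $\eta^*=0$ by (4), and $m>0$. Since $|R-c|\le1$, we get $Q\to1/\chi$. ∎

## E Multi-class extension

**Proof of Theorem 4.6.** Constants $C$ may change from line to line but do not depend on $r$ or $n$. Terms $o_{\mathbb P}(1)$ refer to $n\to\infty$ at fixed $r$. Norms of $p\times k$ matrices are Frobenius norms. Write $\zeta_i=x_i-r\mu_{y_i}$, and let $\Pi$ project onto the span of the means. We may take $W_0=\Pi W_0$, with fixed norm.

Define
$$\Xi=\frac1n\sum_ix_i\xi_i^\top,\qquad\mathcal P(W)=\frac1n\sum_i\max_b\big(x_i^\top W(e_{y_i}-e_b)\big)_-\ \ge0.$$
Then $F(W)=\mathcal P(W)-\langle\Xi,W\rangle$. Therefore $H_*=V-\Xi$ minimizes
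$$J(H)=\mathcal P(\Xi+H)+\tfrac12\|H\|^2.$$

**Step 1: scores of the noise matrix.** Fix $a\ne b$. Put $\omega_i=\xi_{ia}-\xi_{ib}$ and $\theta=\Xi(e_a-e_b)=\frac1n\sum_i\omega_ix_i$. The $\omega_i$ are bounded and are centered given $(x_i,y_i)$. The numbers
$$s_{ab}^2=\frac1n\,\mathbb E\big[\omega_1^2\operatorname{Tr}(C_{y_1}C_a)\big]$$
are bounded above and away from zero. By passing to subsequences, we may assume that they converge.

Second-moment computations give $\theta^\top\mu_a=o_{\mathbb P}(1)$ and $\theta^\top C_a\theta=s_{ab}^2+o_{\mathbb P}(1)$. For the latter, the diagonal and off-diagonal parts of the double sum each have variance $O(1/n)$.

Each coordinate of $C_a^{1/2}\theta$ is an average of centered i.i.d. variables with bounded fourth moment. Thus $\mathbb E\|C_a^{1/2}\theta\|_4^4=O(p/n^2)$. By Lyapunov's theorem, for a fresh $x$ of class $a$, the conditional law of $\theta^\top x$ converges in probability to $\mathcal N(0,s_{ab}^2)$.

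For a training point, put $\theta_{-i}=\theta-\omega_ix_i/n$, so that
$$\theta^\top x_i=\theta_{-i}^\top x_i+\omega_i\|x_i\|^2/n.$$
Since $\|z_i\|^2/n\to\eta$ in $L^2$, the last term satisfies
$$\frac1n\sum_i\big(|\omega_i|\|x_i\|^2/n-C\big)_+=o_{\mathbb P}(1).$$
Deleting a second point $j$ changes $\theta_{-i}^\top x_i$ by $O_{\mathbb P}(n^{-1/2})$. After both deletions, the scores of $i$ and $j$ are conditionally independent given the other points. A mean and variance computation for bounded Lipschitz test functions shows that the empirical law of $\theta_{-i}^\top x_i$ over class $a$ also converges in probability to $\mathcal N(0,s_{ab}^2)$. The second moments are bounded, so this convergence holds in the Wasserstein distance $W_1$.

**Step 2: two bounds on the objective.** Define
$$m_{ab}(H)=r\mu_a^\top H(e_a-e_b),\qquad t(H)=\min_{a\ne b}m_{ab}(H)/s_{ab}.$$
Then $t(H)=t(\Pi H)\le Cr\|\Pi H\|$. The margin of $\Xi+H$ against class $b$, at a point $x=r\mu_a+\zeta$, is
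$$m_{ab}(H)+\theta^\top x+\zeta^\top H(e_a-e_b).\tag{9}$$

If $H=\Pi H$, use Step 1, the inequality $(|u|-1)_+\le u^4$, and the bound $\frac1n\sum_i\|\Pi\zeta_i\|^4\le C$, which holds w.h.p. (The summands are uniformly integrable, because the entries of $z$ have a fixed law with finite fourth moment.) Uniformly over such $H$ with $\|H\|\le1$, this gives
$$\mathcal P(\Xi+H)\le C\Lambda(t(H)-C)+C\|H\|^4+o_{\mathbb P}(1).\tag{10}$$

For arbitrary $H$, take a pair $(a,b)$ attaining $t(H)$. By Step 1, a fraction at least $\bar\Phi(t(H)+C)/C-o_{\mathbb P}(1)$ of the training points have class $a$ and satisfy $m_{ab}(H)+\theta^\top x_i\le-2$. Each such point either contributes at least $1$ to $n\mathcal P(\Xi+H)$ or has $|\zeta_i^\top H(e_a-e_b)|\ge1$.

Under a finite fourth moment, $\|\frac1n\sum_iz_iz_i^\top\|\to(1+\sqrt\eta)^2$ in probability (Bai & Silverstein, 2010). Summing over classes gives $\|\frac1n\sum_i\zeta_i\zeta_i^\top\|\le C$ w.h.p. Hence, uniformly in $H$,
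$$\bar\Phi(t(H)+C)\le C\,J(H)+o_{\mathbb P}(1).\tag{11}$$

**Step 3: the margin at the optimum.** Apply (10) to $H=C_1r^{-1}\sqrt{\log r}\,W_0$, with $C_1$ a large constant. For large $r$, w.h.p.,
$$\tfrac12\|H_*\|^2\le J(H_*)\le C\,r^{-2}\log r.\tag{12}$$
Since $\|\Xi\|$ is bounded away from zero w.h.p., we get $V\ne0$. By Lemma 3.2, the risk is unbounded below. With $t=t(H_*)$, inequalities (11) and (12) give $t\ge2\sqrt{\log r}-C$.

For the reverse bound, compare $H_*$ with $H'=(1-1/t)\Pi H_*$, for which $t(H')=t-1$. We have $\frac12\|\Pi H_*\|^2\le J(H_*)\le J(H')$. Therefore (10) and (12) give
$$\frac t{Cr^2}\le\frac{\|\Pi H_*\|^2}{2t}\le\mathcal P(\Xi+H')\le C\Lambda(t-C)+C\,\frac{\log^2r}{r^4}+o_{\mathbb P}(1).$$
For large $r$, this forces $\Lambda(t-C)\ge1/(Cr^2)$ w.h.p. Combining the two bounds,
$$|t-2\sqrt{\log r}|\le C.\tag{13}$$

**Step 4: the test error.** At a fresh point, the last term of (9) exceeds $1$ in absolute value with probability at most $C\|H_*\|^4\le Cr^{-4}\log^2r$. Apply Step 1, using the minimizing pair for the lower bound and a union bound for the upper bound. For any tie-breaking rule,
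$$\frac{\bar\Phi(t+C)}C-C\frac{\log^2r}{r^4}-o_{\mathbb P}(1)\le\mathcal E(V)\le k\,\bar\Phi(t-C)+C\frac{\log^2r}{r^4}+o_{\mathbb P}(1).$$
By (13), both Gaussian tails equal $r^{-2}e^{O(\sqrt{\log r})}$. For each sufficiently large $r$, they dominate the remaining terms w.h.p. ∎
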